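# Existential Live Synthesis: The Cost of Choosing the Update Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A live update replaces a running system by one that takes over its open obligations. Finkbeiner, Klein, and Metzger showed that such updates can be synthesized from LiveLTL specifications in 2EXPTIME, both for one given execution and for all executions. They also mention an *existential* model, which only asks for some update point in the future. We formalize this model with a trigger that observes a subset of the propositions, and we determine its complexity.

The 2EXPTIME bound survives if the trigger observes everything, or if the initial system is given and one update system must serve all contexts. If the initial system is given and the update may depend on the context, synthesis is 2NEXPTIME-complete for an update time fixed in advance and 2EXPSPACE-complete under partial observation. If the initial system is synthesized as well, these two problems become 2EXPSPACE-complete and 3EXPTIME-complete. An update time fixed in advance may have to be triply exponential, and so may the size of an initial system that meets it.

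## 1 Introduction

A system that cannot be shut down must be replaced while it runs, and its successor must finish what it has begun. Finkbeiner, Klein, and Metzger [6] capture this handover with the logic LiveLTL. They study *finite trace* updates, which happen after one known execution, and *universal* updates, which may happen at any time. In both models the handover does not raise the complexity: model checking is PSPACE-complete and synthesis is 2EXPTIME-complete, as for LTL.

Several of their benchmarks lie between the two models. No universal update exists, but some executions can be updated. The natural response is to wait for a good moment. An existential model of this kind is mentioned in [6, Sect. 4], without a definition or an analysis.

In this paper, we show how far the bounds of [6] extend to it. The moment is chosen by a *trigger* that observes a set $V$ of propositions. For $V=AP$, the trigger can run the obligation monitor. For $V=\emptyset$, it is a clock, and the update time is announced in advance. An update is *uniform* if the same update system is started in every context, and *contextual* if it may depend on the execution. Each of the following problems is complete for the class shown.

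| Problem | Given systems | $V=AP$ | $V=\emptyset$ | arbitrary $V$ |
|---|---|---|---|---|
| Model checking | initial, update | EXPSPACE | NEXPTIME | EXPSPACE |
| Uniform synthesis | initial | 2EXPTIME | 2EXPTIME | 2EXPTIME |
| Contextual synthesis | initial | 2EXPTIME | **2NEXPTIME** | **2EXPSPACE** |
| Joint synthesis | none | 2EXPTIME | **2EXPSPACE** | **3EXPTIME** |

By the hierarchy theorems, neither bound of [6] extends to existential updates in general. The additional cost comes from the handover alone. In all lower bounds other than the 2EXPTIME ones, both specifications have one-state implementations, and all given systems have one state. In the last column, one observed input suffices.

We also construct specifications for which the earliest update time that can be announced in advance is triply exponential. In joint synthesis, the initial system can need triply exponentially many states to meet that time.

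## 2 Running Example – Retiring a Protocol

A relay station starts transmissions with the output $s$ and must end each of them one step later with the output $e$. Its successor no longer supports this protocol:

$$\varphi := s\wedge \mathsf G(s\to \mathsf X e),\qquad \psi := \mathsf G\neg e .$$

A correct execution can be updated exactly if it is nonempty and its last letter does not contain $s$.

Suppose the station normally outputs $\{s\}\{e\}\{s\}\{e\}\cdots$. If a measurement arrives in the first step, it outputs $\{s\}\{s,e\}\{e\}\{s\}\{e\}\cdots$ instead. The first execution can be updated after $2,4,6,\dots$ steps, and the second after $3,5,7,\dots$ steps.

A trigger that sees the measurement finds an update point, but a clock does not. If we may design the station with the update in mind, we let it ignore the measurement, and a clock can fire after two steps.

## 3 Preliminaries

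*Linear Temporal Logic.* LTL formulas over $AP=I\uplus O$ are in positive normal form, with the operators $\mathsf X$, $\mathsf U$, and $\mathsf R$. We write $\mathsf F\alpha$ for $\top\,\mathsf U\,\alpha$ and $\mathsf G\alpha$ for $\bot\,\mathsf R\,\alpha$. The logic $\mathrm{LTL}_f$ interprets the same operators on nonempty finite traces [5]. There, $\mathsf X$ requires a next position, and its dual $\mathsf N$ does not.

*Transition Systems.* Implementations are finite Moore machines: in every step, the system fixes the outputs $O$ before it sees the inputs $I$. Edges are labeled with Boolean conditions on the inputs.

*LiveLTL.* Let $\eta$ be a finite trace of length $n$. The semantics $\models_n$ of the initial specification [6] differs from LTL only for release. The formula $\alpha\,\mathsf R\,\beta$ holds at position $i$ if

- $\beta$ holds at all $j$ with $i\le j<n$, or
- for some $j$ with $i\le j<n$, $\alpha$ holds at $j$ and $\beta$ holds at $i,\dots,j$.

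From position $n$ on, a formula $\alpha$ therefore means $\mathit{strip}(\alpha)$, the result of replacing all release subformulas by $\top$.

Fix an initial specification $\varphi$ and an update specification $\psi$, and let $\ell=|\varphi|+|\psi|+|AP|$. A system $TS_U$ is *correct for* $\eta$ if each of its traces $\sigma$ satisfies $\sigma\models\psi$ and $\eta\sigma\models_{|\eta|}\varphi$. The trace $\eta$ is *updatable* if some system is correct for it.

## 4 Existential Live Updates

**Definition 1 (Trigger).** A trigger with view $V\subseteq AP$ is a set $D\subseteq(2^V)^*$. It *fires at* a finite trace $\eta$ if the projection of $\eta$ to $V$ is in $D$ and no proper prefix of this projection is.

**Definition 2 (Existential Live Update).** An existential live update consists of

- an initial system $TS_I\models\varphi$,
- a trigger that fires at a prefix of every trace of $TS_I$, and
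- for each finite trace $\eta$ of $TS_I$ at which it fires, a system $TS_U^\eta$ that is correct for $\eta$.

The update is *uniform* if all $TS_U^\eta$ are the same.

By König's lemma, the trigger fires within a bounded number of steps, so only finitely many update systems are involved. They can be merged into one system with an initial state per context, as proposed in [6].

All our problems take $\varphi$, $\psi$, and $V$ as input and ask whether an existential live update exists.

- In *model checking*, $TS_I$ and a single update system $TS_U$ are given.
- In *contextual synthesis*, only $TS_I$ is given.
- In *uniform synthesis*, only $TS_I$ is given and the update must be uniform.
- In *joint synthesis*, no system is given. Our results hold with and without the uniformity requirement.

### 4.1 Obligations

We use the obligation monitor of [6] in a semantic form. A *type* is a set of subformulas of $\varphi$. An infinite trace $\sigma$ has the *plain type* $\{\alpha\mid\sigma\models\alpha\}$ and the *live type* $\{\alpha\mid \sigma\models\mathit{strip}(\alpha)\}$.

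The expansion laws of LTL determine the subformulas that hold at a position from its letter $\nu$ and the type $s$ of the next position. Call the result $\mathit{pre}(\nu,s)$, and define

$$q(\varepsilon)=\{s\mid\varphi\in s\},\qquad q(\eta\nu)=\{s\mid \mathit{pre}(\nu,s)\in q(\eta)\}.$$

This is a deterministic monitor. Its state set $Q$ consists of all sets of types, so $|Q|\le 2^{2^\ell}$.

A set $S\in Q$ is *implementable* if some system satisfies $\psi$ and has only traces with live type in $S$. It is *viable* if some system has only traces with plain type in $S$.

**Lemma 1 (Monitor).**

1. We have $\eta\sigma\models_{|\eta|}\varphi$ iff the live type of $\sigma$ is in $q(\eta)$, and $\eta\sigma\models\varphi$ iff its plain type is in $q(\eta)$. In particular, $\eta$ is updatable iff $q(\eta)$ is implementable.
2. Implementability and viability can be decided, and witnessing systems computed, in time doubly exponential in $\ell$.

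*Proof.* Both semantics obey the expansion laws at positions below $|\eta|$. At position $|\eta|$, the true subformulas form the live type and the plain type of $\sigma$, respectively. This proves the first claim.

The tableau for $\psi$ and the stripped subformulas of $\varphi$ is a Büchi automaton with $2^{O(\ell)}$ states, each of which records the truth values of these formulas [19]. Declare a state initial if it makes $\psi$ false or describes a live type outside $S$. The automaton then accepts exactly the forbidden traces. We determinize it and solve the resulting game, as in LTL synthesis [14]. For viability, omit $\psi$ and $\mathit{strip}$. ∎

### 4.2 Finding a Trigger

**Lemma 2 (Triggers for a Given System).** Let $\mathcal A$ be a nondeterministic finite automaton of size $N$ that accepts a set of *bad* finite traces of $TS_I$. Call a trigger *suitable* if it fires on every trace of $TS_I$ and never at a bad finite trace. The existence of a suitable trigger can be decided

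- in space polynomial in $N$,
- in nondeterministic time polynomial in $N$ if $V=\emptyset$, and
- in time polynomial in $N$ if $V=AP$ and $\mathcal A$ is deterministic.

If a suitable trigger exists, then there is one that fires within $2^N$ steps.

*Proof.* Let $B$ be the projection of the language of $\mathcal A$ to $V$. We claim that a suitable trigger exists iff no infinite word has all its prefixes in $B$.

If there is no such word, the complement of $B$ is suitable. If $w$ is such a word, then by König's lemma it is the projection of a trace of $TS_I$. A trigger that fires on this trace also fires at a bad finite trace with the same projection.

In the subset automaton for $B$, such a word exists iff there is a lasso through accepting subsets only. This can be checked in polynomial space. Without a lasso, every word leaves $B$ within $2^N$ steps.

For $V=\emptyset$, guess $n\le 2^N$ in binary and check by repeated squaring that $\mathcal A$ accepts no word of length $n$, as in [17]. In the last case, search for the lasso in $\mathcal A$ itself. ∎

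## 5 Encoding Games in Obligations

The lower bounds are proved in two steps. We first reduce from Turing machines to games in which one player only decides when to stop. We then express these games in LiveLTL.

### 5.1 Stopping Games

**Definition 3 (Stopping Game).** A stopping game has states and moves in $\{0,1\}^m$, an initial state, a transition function $\delta$, and a target set $Z$.

In each round, the *system* picks a move $a$, knowing the whole history. The environment then picks a *visible* move $b$ and a *hidden* move $c$, and the state changes from $z$ to $\delta(z,a,b,c)$. After each round $j\ge1$, the *stopper* may end the play. A *sighted* stopper knows the visible moves so far, and a *blind* stopper knows only $j$.

The game is *won* if system and stopper have strategies under which every play is stopped in $Z$. It is *passive* if $\delta$ ignores $a$.

We consider families $(\mathcal G_x)$ indexed by words $x$, with $m\ge|x|$. The initial state, $\delta$, and $Z$ must be computable from $x$ in space polynomial in $m$. A family is *small* if $m$ is a polynomial in $|x|$, and *large* if $\log_2 m$ is.

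**Lemma 3 (Hard Games).** For every language in a class below, there is a family of the indicated kind such that $\mathcal G_x$ is won iff $x$ is in the language.

| | Stopper | Games | Small | Large |
|---|---|---|---|---|
| (a) | blind | passive | NEXPTIME | 2NEXPTIME |
| (b) | blind | general | | 2EXPSPACE |
| (c) | sighted | passive | EXPSPACE | 2EXPSPACE |
| (d) | sighted | general | | 3EXPTIME |

The proof is in Appendix A.

### 5.2 From Games to LiveLTL

Let $\mathit{ok}$ be an output. Let $TS_{ok}$ and $TS_\emptyset$ be the one-state systems with the labels $\{\mathit{ok}\}$ and $\emptyset$.

**Lemma 4 (Embedding).** Fix a family $(\mathcal G_x)$ and let $\psi=\mathsf G\neg \mathit{ok}$. Let $V=\emptyset$ for a blind stopper, and let $V$ consist of one input for a sighted stopper. In each of the following cases, we can compute from $x$ in polynomial time a formula $\varphi$ that is LTL-equivalent to $\mathsf G\,\mathit{ok}$ and has the stated property.

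1. *Large passive families.* $\mathcal G_x$ is won iff contextual synthesis for $TS_{ok}$ has a solution.
2. *Large families.* $\mathcal G_x$ is won iff joint synthesis has a solution. There is then a uniform solution with the update system $TS_\emptyset$.
3. *Small passive families.* $\mathcal G_x$ is won iff model checking for $TS_{ok}$ and $TS_\emptyset$ succeeds.

The execution before the update lists the configurations of a machine that simulates the game. The first letter after the update points to a cell at which this listing is checked. The player who does not write the listing chooses the pointer.

*Proof.* **The machine.** Let $M$ be a deterministic one-tape machine that has $x$ built into its control, starts on the empty tape, and receives three bits $\mathsf a,\mathsf b,\mathsf c$ in every step. It simulates each round as follows, ignoring all bits that it does not collect.

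- It collects the move of the system from $m$ bits $\mathsf a$.
- It then collects the moves of the environment from $m$ bits $\mathsf b$ and $m$ bits $\mathsf c$.
- It computes the next state of the game.
- The round ends with one configuration whose control state is $\mathit{acc}$ iff this state is in $Z$. The control state $\mathit{acc}$ occurs nowhere else.

We make $M$ oblivious in the usual way. It marks its work area once, simulates each step of a subroutine by a full sweep, and uses a binary counter to pad each subroutine to a fixed number of sweeps. Its head movements then do not depend on the received bits, and all rounds after the first follow the same timetable.

Choose $L=2^k\ge4$ such that $M$ starts on cell $1$ and stays within the cells $1,\dots,L-2$. The number $k$ and the size of $M$ are polynomial in $|x|$. For small families, $L$ is polynomial as well.

**Faithful traces.** We use the outputs $\mathit{ok}$ and $\mathsf a$, the inputs $\mathsf b$ and $\mathsf c$, and pointer propositions $t=t_1\dots t_k$. The view of a sighted stopper is $\{\mathsf b\}$.

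Further propositions give each position an *annotation*. It consists of an address $p_1\dots p_k$ and a symbol, which is a tape symbol possibly paired with a control state. Every valuation of these propositions denotes some annotation.

A trace is *faithful* if position $hL+i$, for $0\le i<L$, has the address $i$ and the symbol of cell $i$ in configuration $h$ of $M$. The step from configuration $h$ uses the bits $\mathsf a,\mathsf b,\mathsf c$ at the position where the head of that configuration is written. The faithful annotation of a position is thus determined by the earlier letters.

In a faithful trace, positions with address $0$ are blank. The symbol at any other position $i>L$ equals $\Delta(u,v,w)$, where $u,v,w$ are the symbols and bits at the positions $i-L-1$, $i-L$, $i-L+1$, and $\Delta$ is the local rule of $M$.

Since $M$ is oblivious, there are numbers $0=n_0<n_1<\cdots$ that depend only on $x$ and have the following properties.

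- **(T1)** The moves of round $j$ are read at fixed positions in $[n_{j-1},n_j)$. The move of the system is read before those of the environment.
- **(T2)** A faithful finite trace ends with a symbol carrying $\mathit{acc}$ iff its length is some $n_j$ with $j\ge1$ and the play is in $Z$ after round $j$. We call such a trace *successful*.
- **(T3)** For $j\ge2$, the length of $[n_{j-1},n_j)$ and the relative reading positions do not depend on $j$.

**Detecting errors.** We write $\mathrm{LTL}_f$ formulas in which $t$ is a fixed parameter, using these abbreviations:

- $\mathit{zero}$ and $\mathit{hit}$ state that the address is $0$ and $t$, respectively;
- $\mathit{inc}$ states that the next address is the current one plus one modulo $L$;
- $\mathit{start}$ is the blank symbol paired with the initial control state.

Let $\mathit{Acc}=\mathsf F(\mathit{acc}\wedge\neg\mathsf X\top)$ and

$$
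\begin{aligned}
\mathit{Err}(t)={}&\neg \mathit{zero}\ \vee\ \mathsf F(\mathsf X\top\wedge\neg \mathit{inc})\\
{}\vee{}&\mathsf F(\mathit{zero}\wedge\neg \mathit{blank})\ \vee\ \mathsf X\neg \mathit{start}\ \vee\ \mathsf X\mathsf X\big(\neg \mathit{zero}\ \mathsf U\ (\neg \mathit{zero}\wedge\neg \mathit{blank})\big)\\
{}\vee{}&\bigvee_{u,v,w}\mathsf F\Big(u\wedge \mathsf X\big(v\wedge \mathit{hit}\wedge \mathsf X w\wedge \mathsf X(\neg \mathit{hit}\ \mathsf U\ (\mathit{hit}\wedge\neg\Delta(u,v,w)))\big)\Big).
\end{aligned}
$$

These formulas have polynomial size and satisfy the following.

- **(E1)** A faithful trace satisfies $\mathit{Err}(t)$ for no $t$.
- **(E2)** If $i$ is the first position with a wrong annotation, then $\mathit{Err}(t)$ holds for the address $t$ written at $i$.

For (E1), each disjunct contradicts faithfulness. For (E2), a wrong address at $i$ satisfies the first line. If only the symbol is wrong, and $i<L$ or the address is $0$, the second line holds. Otherwise $i>L$, all earlier annotations are faithful, and $i-L$ is the previous position with address $t$. The third line then holds.

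**The specification.** We choose an $\mathrm{LTL}_f$ formula $\chi$ and assign the remaining propositions as follows.

| Case | Annotation | Pointer $t$ | $\chi$ |
|---|---|---|---|
| 1 | inputs | outputs | $\mathit{Acc}\vee \mathit{Err}(t)$ |
| 2 | outputs | inputs | $\mathit{Acc}\wedge\neg \mathit{Err}(t)$ |
| 3 | inputs | unused | $\mathit{Acc}\vee\bigvee_{t<L}\mathit{Err}(t)$ |

Put $\chi$ into positive normal form. Adapting the translation of [5], we rewrite it bottom-up into an LTL formula $\hat\chi$:

$$
\begin{aligned}
\mathsf X\alpha&\mapsto \mathsf X(\mathit{ok}\wedge\hat\alpha), &\qquad \alpha\,\mathsf U\,\beta&\mapsto\hat\alpha\ \mathsf U\ (\mathit{ok}\wedge\hat\beta),\\
\mathsf N\alpha&\mapsto \mathsf X(\neg \mathit{ok}\vee\hat\alpha), & \alpha\,\mathsf R\,\beta&\mapsto\hat\beta\ \mathsf U\ (\neg \mathit{ok}\vee(\hat\alpha\wedge\hat\beta)).
\end{aligned}
$$

Each literal $\lambda$ over the pointer becomes $\mathit{ok}\ \mathsf U\ (\neg \mathit{ok}\wedge\lambda)$.

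Suppose that $\mathit{ok}$ holds in $\eta\sigma$ exactly on the nonempty prefix $\eta$. By induction on $\chi$, we have $\eta\sigma\models\hat\chi$ iff $\eta$ satisfies $\chi$ for the pointer in the first letter of $\sigma$. Since $\hat\chi$ has no release operator, its LiveLTL and LTL semantics agree. We set

$$\varphi=\mathit{ok}\wedge\mathsf G\,\mathit{ok}\wedge(\hat\chi\vee\mathsf G\mathsf X\,\mathit{ok}).$$

In LTL, this is equivalent to $\mathsf G\,\mathit{ok}$, so every initial system outputs $\mathit{ok}$ forever.

Let $\eta$ be a finite trace of such a system. The specification $\psi$ forbids $\mathit{ok}$ from position $|\eta|$ on. If $\eta$ is empty, the first conjunct of $\varphi$ fails. Otherwise the first two conjuncts hold under $\models_{|\eta|}$, while $\mathsf G\mathsf X\,\mathit{ok}$ fails, so $\hat\chi$ is required. With (E1) and (E2), we obtain:

- **(U1)** In cases 1 and 3, $\eta$ is updatable iff it is successful or unfaithful.
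- **(U2)** In case 2, $\eta$ is updatable iff it is successful.

In case 1, the update system constantly outputs a suitable pointer. In cases 2 and 3, $TS_\emptyset$ is correct for every updatable trace.

**From strategies to an update.** Suppose that $\mathcal G_x$ is won. By König's lemma, all plays stop within a bounded number of rounds. Let the trigger fire at time $n_j$ when the stopper stops after round $j$. By (T1), it has the information to do so.

In case 2, let $TS_I$ always output $\mathit{ok}$. Until the trigger fires, it also writes the faithful annotation and plays the winning strategy at the reading positions. This needs finitely many states.

Whenever the trigger fires at a faithful trace, that trace is successful by (T2). It can fire at an unfaithful trace only in cases 1 and 3. By (U1) and (U2), it always fires at an updatable trace.

**From an update to strategies.** Suppose that an existential live update is given. Feed the moves of the environment to $TS_I$ at the reading positions. In cases 1 and 3, also feed it the faithful annotation. Keep all other inputs false.

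By (T1), the outputs $\mathsf a$ at the reading positions define a strategy for the system. Let the stopper stop after round $j$ if the trigger fires at time $n_j$. This depends only on the visible moves so far, or only on $j$ if $V=\emptyset$.

On each resulting trace, the trigger fires at an updatable prefix. This prefix is successful, by (U2) in case 2, and by (U1) and faithfulness in the other cases. By (T2), the play is stopped in $Z$. ∎

## 6 Model Checking and Synthesis

We now combine the two lemmas of Section 5 with matching algorithms.

### 6.1 Model Checking Existential Updates

**Theorem 1 (Complexity of Model Checking).** Model checking existential live updates is NEXPTIME-complete for $V=\emptyset$. It is EXPSPACE-complete for arbitrary $V$, and already for $V=AP$ or $|V|=1$.

*Proof.* Check that $TS_U\models\psi$, and compute the set $S$ of live types of the traces of $TS_U$. With one LTL model checking query per type, this takes exponential time. By Lemma 1, $TS_U$ is incorrect for $\eta$ iff $S\not\subseteq q(\eta)$.

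An automaton of exponential size accepts these traces. It runs $TS_I$ and guesses types $s_0,s_1,\dots$ with $\varphi\notin s_0$ and $s_i=\mathit{pre}(\eta_i,s_{i+1})$. It accepts if the last type is in $S$. Lemma 2 gives both upper bounds.

Hardness for $V=\emptyset$ and $|V|=1$ follows from Lemma 3(a), (c) and case 3 of Lemma 4.

For $V=AP$, we adapt the idea of Bansal et al. [1] of letting each prefix check its last position. In the proof of Lemma 4, let $M$ instead be a deterministic exponential-space machine that ignores the received bits, runs forever, and reaches $\mathit{acc}$ iff it accepts $x$. Let the annotation consist of inputs. Take $\chi=\mathit{Acc}\vee \mathit{Err}(t)$, with each $t_i$ replaced by $\mathsf F(p_i\wedge\neg\mathsf X\top)$. The pointer is now the last address of the trace.

By (E2), $TS_\emptyset$ is correct for the shortest unfaithful prefix of any unfaithful trace of $TS_{ok}$. By (E1), it is correct for some prefix of a faithful trace iff $M$ accepts. Hence a trigger exists iff $M$ accepts. ∎

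### 6.2 Live Synthesis

All synthesis problems are 2EXPTIME-hard, since for $\varphi=\top$ they ask whether $\psi$ is realizable [14, 16]. We begin with a given initial system.

**Theorem 2 (Complexity for a Given Initial System).** Uniform synthesis is 2EXPTIME-complete for $V=AP$, for $V=\emptyset$, and for arbitrary $V$. Contextual synthesis is

- 2EXPTIME-complete for $V=AP$,
- 2NEXPTIME-complete for $V=\emptyset$, and
- 2EXPSPACE-complete for arbitrary $V$, and already for $|V|=1$.

*Proof.* A uniform update exists iff, for some implementable $S$, a trigger fires on every trace and only at traces $\eta$ with $S\subseteq q(\eta)$. We enumerate the doubly exponentially many sets $S$ and run the exponential-space test from Theorem 1 on the implementable ones. This takes doubly exponential time.

For contextual synthesis, a trace $\eta$ is bad iff $q(\eta)$ is not implementable. The product of $TS_I$ and the monitor is a deterministic automaton for the bad traces. By Lemma 1, it can be built in doubly exponential time. Lemma 2 gives the three upper bounds.

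The two remaining lower bounds follow from Lemma 3(a), (c) and case 1 of Lemma 4. ∎

In joint synthesis, the initial system can steer towards an update point. It must reach one at a moment that the trigger recognizes.

**Theorem 3 (Complexity of Joint Synthesis).** With or without the uniformity requirement, joint synthesis is

- 2EXPTIME-complete for $V=AP$,
- 2EXPSPACE-complete for $V=\emptyset$, and
- 3EXPTIME-complete for arbitrary $V$, and already for $|V|=1$.

*Proof.* The last two lower bounds follow from Lemma 3(b), (d) and case 2 of Lemma 4.

For the upper bounds, let $T\subseteq Q$ contain the monitor states that are viable and implementable. In the uniform variant, we instead try each implementable $S$ and let $T$ contain the viable supersets of $S$.

A solution exists iff some output strategy and some trigger ensure that the trigger fires on every play, with the monitor in $T$. The condition is necessary by Lemma 1, where viability follows from $TS_I\models\varphi$. It is sufficient because the trigger fires within a bounded time. We follow the strategy until then and continue with a witness of viability, which gives a finite system satisfying $\varphi$.

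The time bound also lets us treat a trigger as a finite tree. Its leaves fire, and each inner node has one subtree $D_v$ for every $v\subseteq V$. Let $\mathit{Win}(D)$ be the set of monitor states from which the system can ensure that $D$ fires in $T$. Writing $q\cdot\nu$ for the monitor transition, we have $\mathit{Win}(\text{leaf})=T$ and

$$\mathit{Win}\big((D_v)_v\big)=\big\{q\ \big|\ \exists o\subseteq O\ \forall i\subseteq I:\ q\cdot(o\cup i)\in \mathit{Win}(D_{(o\cup i)\cap V})\big\}.$$

We compute all sets of the form $\mathit{Win}(D)$ by closing $\{T\}$ under this operation, and we accept if one of them contains $q(\varepsilon)$. There are at most $2^{|Q|}$ iterations, and each inspects at most $2^{|Q|\cdot2^{|V|}}$ tuples. The total time is triply exponential.

For $V=\emptyset$, the operation is unary. We iterate it $2^{|Q|}$ times in space polynomial in $|Q|$. For $V=AP$, the trigger knows the monitor state, so it suffices to solve the reachability game for $T$. ∎

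## 7 Case Study – Waiting for a Scheduled Update

The algorithms also bound the solutions. By Lemma 2, a solvable instance of contextual synthesis has a trigger that fires within triply exponentially many steps.

In joint synthesis, every new set $\mathit{Win}(D)$ is obtained from earlier ones. A tree with at most $2^{|Q|}$ distinct subtrees, and hence of at most that height, therefore suffices. The initial system stores the current subtree and the monitor state, and later a state of a viability witness. So its size is at most triply exponential as well.

The following examples show that three exponentials are needed.

**Theorem 4 (Waiting Time and Size).** Let $V=\emptyset$ and $\psi=\mathsf G\neg\mathit{ok}$. For every $k\ge2$, there are formulas $\varphi_1,\varphi_2$ of size polynomial in $k$, both LTL-equivalent to $\mathsf G\,\mathit{ok}$, with the following properties for $K=2^{2^{2^k}}$.

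1. Contextual synthesis for $\varphi_1$ and $TS_{ok}$ has a solution, and every solution waits at least $K$ steps.
2. Joint synthesis for $\varphi_2$ has a uniform solution. Every solution waits at least $K$ steps, and its initial system has at least $K-2$ states.

*Proof.* Let $P=2^{2^k}$ and $\Lambda=\mathrm{lcm}(1,\dots,P)$. Nair [13] proves $\mathrm{lcm}(1,\dots,P)\ge 2^P$ for $P\ge7$, so $\Lambda\ge K$.

Consider the game with the states $\mathit{init}$, $\mathit{idle}$, $\mathit{ask}_p$, and $(p,r)$, for $2\le p\le P$ and $r\in\mathbb Z_p$.

- From the initial state $\mathit{init}$, the environment moves to $\mathit{idle}$ or to some $(p,1)$.
- From $\mathit{idle}$, the environment stays or moves to some $\mathit{ask}_p$.
- From $\mathit{ask}_p$, the system moves to some $(p,r)$.
- From $(p,r)$, the play moves to $(p,r+1)$.

The target consists of $\mathit{idle}$, all $\mathit{ask}_p$, and all $(p,0)$. Indexed by words of length $k$, these games form a large family.

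Suppose a blind stopper stops after round $J$. The moves from $\mathit{init}$ to $(p,1)$ force $\Lambda\mid J$. Conversely, $J=\Lambda$ wins, because the system can answer each $\mathit{ask}_p$ so that the counter is $0$ after round $J$.

The same holds for the passive game without $\mathit{idle}$ and the states $\mathit{ask}_p$. Apply case 1 of Lemma 4 to the passive game to obtain $\varphi_1$, and case 2 to the full game to obtain $\varphi_2$. Both instances are solvable. By the proof of that lemma, every solution fires at a time $n_J\ge J\ge\Lambda$.

It remains to bound the size of $TS_I$ for $\varphi_2$. Feed it the inputs that keep the play in $\mathit{idle}$. Suppose that it is in the same state at the times $n_j$ and $n_{j'}$, where $1\le j<j'\le\Lambda-2$.

Fix $p$, and continue both executions with the same inputs, which move to $\mathit{ask}_p$ in the next round. By (T3), $TS_I$ gives the same answer $r$ in the rounds $j+2$ and $j'+2$. Both plays must be in the target after round $J$, so

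$$r+J-j-2\equiv 0\equiv r+J-j'-2\pmod p .$$

Thus every $p\le P$ divides $j'-j$, which contradicts $0<j'-j<\Lambda$. Hence $TS_I$ has at least $\Lambda-2$ states. ∎

## 8 Related Work

LiveLTL, the obligation monitor, and the suggestion of an existential model are due to Finkbeiner, Klein, and Metzger [6]. Zhu and De Giacomo [20] and De Giacomo et al. [4] add $\mathrm{LTL}_f$ goals after a given history, and [4] proves its problem 2EXPTIME-complete. The moment of the change is not chosen in these works.

Ghezzi et al. [7] switch controllers at safe states, and Nahabedian et al. [12] steer a controller until it can be updated. Closest to our case $V=\emptyset$ is the work of Kröger, Kröger, and Fränzle [10], who compute fixed update schedules for timed games with a bounded SMT encoding.

For explicitly given graphs, reaching a target at the same time on all paths is NP-complete [3], by the prime number encoding of Stockmeyer and Meyer [17]. The game version is the PSPACE-complete emptiness problem for one-letter alternating automata [8, 9]. Parts (a) and (b) of Lemma 3 are succinct versions of these reductions.

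Bansal et al. [1] prove that it is EXPSPACE-complete to decide whether every execution has a prefix satisfying an $\mathrm{LTL}_f$ formula. The lower bound for $V=AP$ in Theorem 1 is essentially their result. Their technique of checking one position per prefix also underlies Lemma 3(c), which part (d) extends to alternation. Listing configurations with address counters is classical [18].

Partial observation alone does not raise the complexity of LTL synthesis [11], but cooperating processes with different information do [15]. Theorems 2 and 3 show that this effect already arises in a single live update, where the less informed party acts only once.

## 9 Conclusion

We defined existential live updates and determined the complexity of their model checking and synthesis problems. Live synthesis keeps the complexity of LTL synthesis if the trigger sees the whole execution, or if a given system is replaced uniformly. In the other cases, it is complete for 2NEXPTIME, 2EXPSPACE, or 3EXPTIME. For updates announced in advance, the waiting time and the size of a jointly synthesized initial system can be triply exponential, even when each specification on its own has a one-state implementation.

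## A Proof of Lemma 3

Let $r\ge|x|$ be polynomial in $|x|$ for small families and exponential for large ones. We simulate machines with time or space bound $2^r$. States and moves will have $O(r)$ bits, and we decode moves so that every bit string denotes an available choice. In each construction, $\delta$ and $Z$ are computable in space polynomial in $r$.

### A.1 Blind Stopper, Passive Game

Consider a nondeterministic machine with time bound $2^r$. The Cook–Levin construction gives a 3-CNF formula with $2^{O(r)}$ variables and clauses that is satisfiable iff the machine accepts $x$. Each clause is computable from $x$ and its index in space polynomial in $r$.

Associate variable $v$ with the $v$-th prime $\pi_v$. This prime has $O(r)$ bits and can be found by trial division in polynomial space. A number $j\ge1$ encodes the assignment that makes $v$ true iff $\pi_v\mid j$. Every assignment is encoded by some $j$.

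The first hidden move selects a clause. After round $j$, the state holds this clause and the residues of $j$ modulo its three primes. It is in $Z$ iff the assignment encoded by $j$ satisfies the clause. Stopping after round $J$ therefore wins iff $J$ encodes a satisfying assignment. This proves (a).

### A.2 Blind Stopper, General Game

Consider a deterministic machine on a cyclic tape of $2^r$ cells, with local rule $\Delta$ and configurations $C_0,C_1,\dots$. We may assume that it accepts iff some $C_J$ with $J\ge1$ has a distinguished symbol $\gamma_{acc}$ in cell $0$.

The states are pairs $(i,\gamma)$ of a cell and a symbol, together with a sink. The initial state is $(0,\gamma_{acc})$, and $Z=\{(i,\gamma)\mid C_0[i]=\gamma\}$.

From $(i,\gamma)$, the system names a triple $(\gamma_{-1},\gamma_0,\gamma_1)$. If $\Delta$ does not map it to $\gamma$, the play enters the sink. Otherwise the environment picks $d\in\{-1,0,1\}$, and the play moves to $(i+d,\gamma_d)$.

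We claim that the system can force the play from $(i,\gamma)$ into $Z$ after exactly $J$ rounds iff $C_J[i]=\gamma$. For $J=0$, this is the definition of $Z$. Let $J>0$. If $C_J[i]=\gamma$, the system names the true triple of $C_{J-1}$. Otherwise every triple that avoids the sink has an entry that differs from $C_{J-1}$, and the environment selects it. The claim follows by induction and proves (b).

### A.3 Sighted Stopper

By [2], 3EXPTIME equals alternating doubly exponential space. Consider an alternating machine on a cyclic tape of $S=2^r$ cells. Each configuration has two successors, given by local rules $\Delta_0$ and $\Delta_1$. Even steps are universal and odd steps are existential. The machine accepts iff the existential player can force a visit to the accepting control state.

**The game.** Rounds are grouped into blocks of length $S+1$. In block $h$, the first $S$ visible moves name symbols $W_h[0],\dots,W_h[S-1]$, and the last one names a bit $d_h$.

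The symbol $W_0[i]$ is *right* if it agrees with the initial configuration. For $h>0$, the symbol $W_h[i]$ is right if

$$W_h[i]=\Delta_{d_{h-1}}\big(W_{h-1}[i-1],W_{h-1}[i],W_{h-1}[i+1]\big).$$

The first hidden move selects a cell $i^*$, and later hidden moves are ignored. The state after a round is **outside** $Z$ exactly in the following two cases.

1. The round names $W_h[i^*]$, and this symbol is right and does not carry the accepting control state.
2. The round names $d_h$, and either step $h$ is universal or $d_h$ equals the bit that the system played in this round.

To decide this, the state stores $i^*$, the position in the block, the parity of $h$, whether $h=0$, and $d_{h-1}$. It also stores the three symbols around $i^*$ in the previous and the current block, and one bit for membership in $Z$. These are $O(r)$ bits.

**If the machine accepts, the game is won.** Fix a winning strategy of the existential player. In the last round of an existential block, the system plays the bit that this strategy prescribes after $d_0,\dots,d_{h-1}$. The stopper stops at the first round that names

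- a symbol that is not right,
- a symbol with the accepting control state, or
- an existential bit other than the prescribed one.

It can recognize all three events from the visible moves. In each of them, the state is in $Z$ for every $i^*$. If none of them ever occurred, the visible moves would list a computation that follows the winning strategy and never accepts, which is impossible.

**If the machine does not accept, the game is not won.** Fix any strategies of system and stopper. We construct one infinite sequence of visible moves. It lists only right symbols, and only configurations from which the existential player does not win.

At a universal step, we choose a successor of this kind. At an existential step, both successors are of this kind, and we let $d_h$ be the bit that the system plays in the play with $i^*=0$. This is well defined because the system moves first in each round. The accepting control state never appears.

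After every round, some play with these visible moves is outside $Z$. For a round that names $W_h[i]$, it is the play with $i^*=i$. For a round that names $d_h$, it is the play with $i^*=0$. The stopper cannot distinguish these plays, so it either never stops or stops one of them outside $Z$. This proves (d).

For (c), use a deterministic machine with space bound $2^r$, let $\Delta_0=\Delta_1$, and declare all steps universal. The game is then passive, and the same argument applies. ∎
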